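\documentclass[final]{elsarticle}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prt}{\mathrm{Pr}_t}

\begin{document}
\begin{frontmatter}
\title{A Short No-Regret Proof for Constrained Bayesian Optimization of
Hybrid Models using One-Sided Quantile Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the cumulative regret and constraint violation bounds of
Lu and Paulson for the Constrained Upper Quantile Bound (CUQB) method, which
optimizes known Lipschitz transformations of a multi-output Gaussian process.
Their proof encloses every function at every point between two quantiles and
then estimates the width of this band. We show that no band is needed. It is
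enough that the optimal acquisition value is at least the true optimal value
and that the unknown vector lies in a credible box at the queried point. One
chain of three inequalities then bounds the regret and all violations together.
The proof is self-contained, allows correlated outputs and any positive noise
variance, and removes the number of constraints from the confidence level. It
recovers the original constants under the normalization on which the original
proof implicitly relies, and we show that some normalization is necessary.
\end{abstract}

\begin{keyword}
Constrained Bayesian optimization \sep Composite functions \sep
Posterior quantiles \sep Regret bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Reactor operation, controller tuning, and simulator calibration all call for
optimization when each evaluation is costly and noisy. Bayesian optimization
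(BO) approaches such tasks by fitting a Gaussian process (GP) to the data
\cite{rasmussen} and letting the posterior choose the next experiment. Its
basic guarantee, due to Srinivas et al.\ \cite{srinivas}, bounds the cumulative
regret of the upper confidence bound rule in terms of the maximum information
gain of the kernel.

Unknown constraints can be folded into the acquisition function
\cite{gardner}, or they can be replaced by optimistic estimates, which leads to
bounds on both regret and constraint violation \cite{config}. A separate line
of work exploits hybrid (grey-box) structure, in which the objective and
constraints are known functions of an unknown vector \cite{astudillo,cobalt}.
Their posterior laws are then generally not Gaussian. The Constrained Upper
Quantile Bound (CUQB) method of Lu and Paulson \cite{lu} handles both features
by optimizing over posterior quantiles, in the spirit of Bayes-UCB
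\cite{kaufmann}. Its main theorem \cite[Theorem 1]{lu} bounds the cumulative
regret and violations after $T$ queries by
$\tilde{\mathcal{O}}(\sqrt{T\gamma_T^{\max}})$, where $\gamma_T^{\max}$ is the
largest information gain among the outputs.

We know of no other proof of that theorem. Later grey-box guarantees concern
different algorithms, which optimize directly over confidence sets for the
unknown model \cite{nested,baumgartner} or use Thompson sampling \cite{bonsai}.
The analysis in \cite{nested}, which covers constraints, again starts from a
two-sided band over the whole domain.

In this paper, we prove the CUQB theorem without a band. Lower quantiles and
quantile widths never appear, there is no union bound over the constraints, and
regret and violation are treated by the same line of calculation. The key
observation is that the data single out, for each candidate point, \emph{one}
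function whose upper quantile must fail if that point is to beat the
acquisition value.

Several ingredients are borrowed. Splitting the regret at the acquisition value
is standard \cite{srinivas,russo}. Takeno et al.\ \cite[proof of Lemma
4.2]{takeno} use this value to bound a posterior quantile of the optimum in the
unconstrained Gaussian case, and concentration at the queried point alone is
used for continuous domains in \cite{srinivas}. The Gaussian box is the one
inside the proof of \cite[Lemma 3]{lu}. Our way of avoiding a correction for
multiple constraints is akin to intersection--union testing \cite{berger}.
Finally, Lemma~\ref{lem:var} is the information gain argument of
\cite{srinivas}, which we write out for correlated outputs.

The paper proceeds as follows. Section~\ref{sec:problem} describes the problem,
the algorithm, and the existing proof. Section~\ref{sec:theory} states two
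lemmas and the theorem, and Section~\ref{sec:conclusions} concludes. The proofs
are in \ref{app:proofs}. \ref{app:examples} contains three examples, none of
which is used in the proofs.

\section{Constrained Optimization of Composite Functions with CUQB}
\label{sec:problem}

\subsection{Problem formulation}

Write $\mathbb{N}_a^b=\{a,\ldots,b\}$ and $[a]^+=\max\{a,0\}$. Given known
functions $g_0,\ldots,g_n$ and an unknown function $h:\X\to\mathbb{R}^m$, put
$f_i(x)=g_i(x,h(x))$ and consider
\begin{align}\label{eq:problem}
  f_0^\star=\max\{f_0(x): x\in\X,\ f_i(x)\ge0\ \ \forall i\in\mathbb{N}_1^n\},
\end{align}
with the convention $\max\emptyset=-\infty$. A query at $x_t$ returns
$y_t=h(x_t)+\epsilon_t$. We denote the first $t$ queries and observations by
$\D_t$, and probability conditional on $\D_t$ by $\Prt$.

With a GP prior and Gaussian noise, the posterior is again a GP
\cite{rasmussen}. In particular,
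\begin{align}
  h_j(x)\mid\D_t\sim\mathcal{N}\big(\mu_{j,t}(x),\sigma_{j,t}^2(x)\big),
  \qquad \forall j\in\mathbb{N}_1^m .
\end{align}
Choosing the queries from past data does not change the likelihood, so these
quantities are given by the usual fixed-design formulas. The variances depend
only on the query locations.

\subsection{The CUQB algorithm}

For a level $\alpha_t\in(0,1)$, the upper quantile bound $u_{i,t}(x)$ is the
smallest real $z$ with $\Prt\{f_i(x)\le z\}\ge1-\alpha_t/2$. Equivalently,
\begin{align}\label{eq:quantile}
  u_{i,t}(x)\le z\quad\Longleftrightarrow\quad\Prt\{f_i(x)>z\}\le\alpha_t/2 .
\end{align}
This is the only property of quantiles that we use. At iteration
$t=0,1,\ldots$, CUQB queries a maximizer $x_{t+1}$ of
\begin{align}\label{eq:cuqb}
  U_t=\max\{u_{0,t}(x): x\in\X,\ u_{i,t}(x)\ge0\ \ \forall i\in\mathbb{N}_1^n\},
\end{align}
with ties broken by any fixed rule. We let the algorithm stop whenever
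$U_t=-\infty$. This includes the case in which the test in
\cite[Algorithm 1]{lu} declares infeasibility, namely $\max_x u_{i,t}(x)<0$ for
some $i\ge1$. The queries do not depend on the budget $T$, so we otherwise let
the algorithm run indefinitely.

\subsection{Challenges with the existing analysis}
\label{subsec:existing}

\subsubsection{The quantile band}

The proof in \cite{lu} rests on four lemmas. The first places each $f_i(x)$
between a lower and an upper quantile, simultaneously in $i$, $x$, and $t$. The
second bounds the regret, and separately the violations, by the distance
between these quantiles. The third bounds that distance by posterior standard
deviations. The fourth, imported from \cite{chowdhury}, sums the standard
deviations. Our Lemma~\ref{lem:step} replaces the first three, and
Lemma~\ref{lem:var} supplies the fourth with a proof.

\subsubsection{Implicit conventions}

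The imported inequality reads
\begin{align}\label{eq:imported}
  \textstyle\sum_{t=1}^T\sigma_{j,t-1}(x_t)\le2\sqrt{(T+2)\gamma_{j,T}},
\end{align}
where $\gamma_{j,T}$ is the maximum information gain defined below. It carries
two conventions that are not stated in \cite[Theorem 1]{lu}. First, the setting
of \cite{chowdhury} has prior variances at most $1$ and noise parameter
$1+2/T$. Second, the designs that define $\gamma_{j,T}$ must be allowed to
repeat a point, as the algorithm is. The printed bound is false if the scale is
unrestricted (\ref{app:scale}) or if repetitions are forbidden
(\ref{app:repeat}). We therefore allow repetitions and prove a bound at every
scale, which gives the printed one in the normalized setting.

\section{Simplified Theoretical Analysis of CUQB}
\label{sec:theory}

\subsection{Performance metrics}

Regret and violation both measure how far a function falls short of a target.

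\begin{definition}[Cumulative regret and violation]
Let $b_0=f_0^\star$ and $b_i=0$ for $i\in\mathbb{N}_1^n$. The shortfall of
$f_i$ at the $t^\text{th}$ query is $\ell_{i,t}=[b_i-f_i(x_t)]^+$. After $T$
queries, we set
\begin{align}
  R_T=\sum_{t=1}^T\big(f_0^\star-f_0(x_t)\big),\qquad
  R_T^+=\sum_{t=1}^T\ell_{0,t},\qquad
  V_{i,T}=\sum_{t=1}^T\ell_{i,t}\quad(i\in\mathbb{N}_1^n).
\end{align}
\end{definition}

\subsection{Required assumptions}

The four assumptions are those of \cite{lu}.

\begin{assumption}\label{as:gp}
The function $h$ is drawn from a known centered multi-output GP. The noise
vectors $\epsilon_t\sim\mathcal{N}(0,\sigma^2I_m)$, with $\sigma>0$, are
independent of each other and of $h$.
\end{assumption}

\begin{assumption}\label{as:finite}
The set $\X$ is finite and nonempty.
\end{assumption}

The outputs may be correlated. We write $k_j$ for the prior kernel of $h_j$,
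fix any $\kappa>0$ with $k_j(x,x)\le\kappa$ for all $j$ and $x$, and set
\begin{align}\label{eq:c}
  c=\frac{\kappa}{\log(1+\kappa/\sigma^2)}\le\sigma^2+\kappa .
\end{align}
The inequality follows from $\log(1+z)\ge z/(1+z)$.

\begin{assumption}\label{as:feas}
Problem \eqref{eq:problem} has a feasible point.
\end{assumption}

Since $h$ is random, Assumption~\ref{as:feas} describes an event. We do not
condition on it, and we do not need it to have probability one. Instead, we
bound the probability that it holds while the conclusion fails.

\begin{assumption}\label{as:lip}
For each $i\in\mathbb{N}_0^n$ there is $L_i<\infty$ such that
$|g_i(x,y)-g_i(x,z)|\le L_i\|y-z\|_1$ for all $x\in\X$ and
$y,z\in\mathbb{R}^m$.
\end{assumption}

\subsection{Cumulative regret and violation bounds}

\begin{definition}[Maximum information gain]\label{def:mig}
For $j\in\mathbb{N}_1^m$ and $T\ge1$,
\begin{align}
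  \gamma_{j,T}=\max_{(a_1,\ldots,a_T)\in\X^T}\ \frac12\log\det\Big(I+\sigma^{-2}
  \big[k_j(a_s,a_t)\big]_{s,t=1}^T\Big),
\end{align}
and $\gamma_T^{\max}=\max_j\gamma_{j,T}$.
\end{definition}

Fix $\eta\in(0,1)$ and put
\begin{align}\label{eq:levels}
  \alpha_t=\frac{6\eta}{\pi^2(t+1)^2|\X|},\qquad
  \beta_{t+1}=2\log\frac{2m}{\alpha_t},\qquad \forall t\ge0 .
\end{align}
For $\delta\in(0,1)$, the choice $\eta=\delta/(n+1)$ gives exactly the levels
of \cite{lu} and their constant
$\beta_T=2\log\big(m\pi^2T^2(n+1)|\X|/(3\delta)\big)$.

The first lemma controls a single iteration.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:gp}, \ref{as:finite}, and \ref{as:lip} hold, and
suppose that iteration $t$ is reached. With $\Prt$-probability at least
$1-|\X|\alpha_t$, if Assumption~\ref{as:feas} holds, then CUQB does not stop at
this iteration and
\begin{align}\label{eq:step}
  \ell_{i,t+1}\le2L_i\beta_{t+1}^{1/2}
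  \textstyle\sum_{j=1}^m\sigma_{j,t}(x_{t+1}),
  \qquad\forall i\in\mathbb{N}_0^n .
\end{align}
\end{lemma}

The second lemma is deterministic and does not depend on the algorithm.

\begin{lemma}\label{lem:var}
Let Assumptions \ref{as:gp} and \ref{as:finite} hold. Every query sequence
$x_1,\ldots,x_T$ satisfies
\begin{align}
  \textstyle\sum_{t=1}^T\sigma_{j,t-1}(x_t)\le\sqrt{2cT\gamma_{j,T}},
  \qquad\forall j\in\mathbb{N}_1^m .
\end{align}
\end{lemma}

Summing the first lemma with the help of the second gives the theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:gp}, \ref{as:finite}, and \ref{as:lip} hold, and run
CUQB with the levels \eqref{eq:levels}. With probability at least $1-\eta$, if
Assumption~\ref{as:feas} holds, then CUQB never stops and, for all $T\ge1$ and
$i\in\mathbb{N}_1^n$,
\begin{align}\label{eq:main}
  R_T\le R_T^+\le L_0M_T,\qquad V_{i,T}\le L_iM_T,
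\end{align}
where
\begin{align}
  M_T=2\beta_T^{1/2}\sum_{j=1}^m\sqrt{2cT\gamma_{j,T}}
  =\tilde{\mathcal{O}}\Big(\sqrt{T\gamma_T^{\max}}\Big)
\end{align}
and $\tilde{\mathcal{O}}$ hides logarithmic factors in $T$. Moreover, if
$cT\le2(T+2)$, and in particular if $\kappa\le1$ and $\sigma^2\le1+2/T$, then
\begin{align}\label{eq:printed}
  M_T\le4\beta_T^{1/2}\Psi_T,\qquad
  \Psi_T=\textstyle\sum_{j=1}^m\sqrt{(T+2)\gamma_{j,T}} .
\end{align}
\end{theorem}

With $\eta=\delta/(n+1)$, the inequalities \eqref{eq:main} and
\eqref{eq:printed} give \cite[Theorem 1]{lu}, with the failure probability
improved from $\delta$ to $\delta/(n+1)$. With $\eta=\delta$, they give the
original confidence, and neither the levels nor the bounds depend on $n$.

\begin{remark}
No case covered by the original argument is lost. Our proof reaches
\eqref{eq:sum} before it uses Lemma~\ref{lem:var}, so it yields the bounds
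$4L_i\beta_T^{1/2}\Psi_T$ in every instance where \eqref{eq:imported} is valid.
\end{remark}

\begin{remark}
The band of \cite{lu} excludes $2(n+1)|\X|$ tail events per iteration, whereas
we exclude $|\X|+1$ events. The band is not implicit in our proof either. For
fixed $\eta$, even its upper half can fail with probability tending to one as
$n$ grows (\ref{app:band}), while Theorem~\ref{thm:main} still applies.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The regret and violation guarantees of CUQB follow from one inequality between
optimal values, one credible box at the queried point, and a Gram determinant.
Dispensing with the quantile band shortens the proof and removes the dependence
on the number of constraints. The size of $\X$ enters only through the sum over
candidates in \eqref{eq:value}. An extension to continuous domains, which
\cite{lu} leaves open and we do not address, would need a substitute for that
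estimate.

\appendix
\section{Proofs for Theoretical Results in Section \ref{sec:theory}}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:step}}

Condition on $\D_t$. This fixes the quantiles, the value $U_t$, and the next
query if there is one.

\emph{The optimal value.} By \eqref{eq:cuqb}, each $x\in\X$ has an index $i$,
determined by $\D_t$, such that either $i\ge1$ and $u_{i,t}(x)<0$, or $i=0$ and
$u_{0,t}(x)\le U_t$. If $x$ is feasible for \eqref{eq:problem} and
$f_0(x)>U_t$, then $f_i(x)>u_{i,t}(x)$ for this index. By \eqref{eq:quantile},
that has probability at most $\alpha_t/2$. Summing over $x$ gives
\begin{align}\label{eq:value}
  \Prt\{f_0^\star>U_t\}\le|\X|\alpha_t/2 .
\end{align}
If $U_t=-\infty$, the event in \eqref{eq:value} is Assumption~\ref{as:feas}
itself, and the lemma follows. Otherwise, write $x=x_{t+1}$ and
$\beta=\beta_{t+1}$.

\emph{The queried point.} Consider the box
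\begin{align*}
  B=\big\{y\in\mathbb{R}^m:|y_j-\mu_{j,t}(x)|\le\beta^{1/2}\sigma_{j,t}(x)
  \ \ \forall j\in\mathbb{N}_1^m\big\},
\end{align*}
whose $1$-norm diameter is $\Delta=2\beta^{1/2}\sum_j\sigma_{j,t}(x)$. A
standard normal $Z$ with density $\varphi$ satisfies
$\Pr\{|Z|>a\}=2\int_0^\infty\varphi(a+z)\,dz\le e^{-a^2/2}$ for $a\ge0$, since
$\varphi(a+z)\le e^{-a^2/2}\varphi(z)$. Summing over the coordinates gives
\begin{align}\label{eq:box}
  \Prt\{h(x)\notin B\}\le me^{-\beta/2}=\alpha_t/2 .
\end{align}

\emph{The chain.} Outside an event of probability at most
$(|\X|+1)\alpha_t/2\le|\X|\alpha_t$, we have both $f_0^\star\le U_t$ and
$h(x)\in B$. Then, for every $i\in\mathbb{N}_0^n$,
\begin{align}\label{eq:chain}
  b_i\ \le\ u_{i,t}(x)\ \le\ \max_{y\in B}g_i(x,y)\ \le\ f_i(x)+L_i\Delta .
\end{align}
The first inequality holds because $x$ solves \eqref{eq:cuqb} and
$f_0^\star\le U_t$. The second follows from \eqref{eq:quantile} and
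\eqref{eq:box}, because $f_i(x)$ can exceed the maximum only when
$h(x)\notin B$. The third follows from $h(x)\in B$ and
Assumption~\ref{as:lip}. Hence $\ell_{i,t+1}\le L_i\Delta$, which is
\eqref{eq:step}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:var}}

Fix $j$ and put $s_t=\sigma_{j,t-1}(x_t)$. These numbers depend only on the
query locations, so we may take the locations to be nonrandom. The coordinates
of $y_1,\ldots,y_T$ are then centered and jointly Gaussian, and we view them as
vectors in $L^2$. The Gram matrix of the $j^\text{th}$ coordinates
$y_{1,j},\ldots,y_{T,j}$ is $G=\sigma^2I+[k_j(x_r,x_t)]_{r,t=1}^T$.

By Gram--Schmidt, $\det G$ is the product over $t$ of the squared distance from
$y_{t,j}$ to the span of $y_{1,j},\ldots,y_{t-1,j}$. Enlarging this span to all
coordinates of $y_1,\ldots,y_{t-1}$ can only decrease the squared distance, and
turns it into the conditional variance $\sigma^2+s_t^2$. Therefore
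\begin{align}
  \textstyle\sum_{t=1}^T\log(1+s_t^2/\sigma^2)\le\log\det(\sigma^{-2}G)
  \le2\gamma_{j,T}.
\end{align}
The concave function $z\mapsto c\log(1+z/\sigma^2)$ equals $z$ at $0$ and at
$\kappa$, so it is at least $z$ on $[0,\kappa]$. Since
$s_t^2\le k_j(x_t,x_t)\le\kappa$, the Cauchy--Schwarz inequality gives
$(\sum_ts_t)^2\le T\sum_ts_t^2\le2cT\gamma_{j,T}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Whether iteration $t$ is reached is decided by the earlier data. The
probability that the conclusion of Lemma~\ref{lem:step} fails at some iteration
is therefore at most $\sum_{t\ge0}|\X|\alpha_t=\eta$. Suppose that it never
fails and that Assumption~\ref{as:feas} holds. Then CUQB never stops. Since
$\beta_t$ is increasing, Lemmas~\ref{lem:step} and \ref{lem:var} give, for all
$T\ge1$ and $i\in\mathbb{N}_0^n$,
\begin{align}\label{eq:sum}
  \sum_{t=1}^T\ell_{i,t}
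  \le2L_i\beta_T^{1/2}\sum_{j=1}^m\sum_{t=1}^T\sigma_{j,t-1}(x_t)\le L_iM_T .
\end{align}
This proves \eqref{eq:main}, and the stated order follows from
$\beta_T=\mathcal{O}(\log T)$. If $cT\le2(T+2)$, then
$\sqrt{2cT}\le2\sqrt{T+2}$, which gives \eqref{eq:printed}. If $\kappa\le1$ and
$\sigma^2\le1+2/T$, then \eqref{eq:c} gives $cT\le2T+2$, so that condition
holds. \hfill$\square$

\section{Examples}
\label{app:examples}

All examples have $m=1$. The first two have $n=0$, $L_0=1$, and a fixed
$\eta=\delta<1/2$.

\subsection{The printed constant needs a normalization}
\label{app:scale}

Let $\X=\{1,2\}$, $g_0(x,y)=y$, and $T=1$. Give $h(1)$ and $h(2)$ variance
$\kappa$ and covariance $\kappa/2$, and let $\sigma^2=\kappa$. Then
$\gamma_{1,1}=\frac12\log2$, so $4\beta_1^{1/2}\Psi_1$ does not depend on
$\kappa$. The first query is made without data, so $R_1$ has the law of
$\sqrt{\kappa}\,[Z]^+$ with $Z$ standard normal. As $\kappa\to\infty$, the
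probability that $R_1>4\beta_1^{1/2}\Psi_1$ tends to $1/2>\delta$.

\subsection{The information gain must allow repetitions}
\label{app:repeat}

Let $T\ge2$, $\X=\mathbb{N}_1^T$, and $\sigma=1$. For a standard normal $Z$,
let $h(1)=Z/\sqrt{T}$ and $g_0(1,y)=y$. For $x\ne1$, let $h(x)=Z/T$ and
$g_0(x,y)=0$. If Definition~\ref{def:mig} required distinct points, we would
have $\gamma_{1,T}\le\frac12\log(1+2/T)\le1/T$, and hence
$4\beta_T^{1/2}\Psi_T=\mathcal{O}(\sqrt{\log T})$.

We always have $u_{0,t}(x)=0$ for $x\ne1$. As long as only the point $1$ has
been queried,
\begin{align*}
  u_{0,t}(1)=\frac{S_t+z_t\sqrt{T+t}}{T+t},\qquad
  S_t=t\,h(1)+\epsilon_1+\cdots+\epsilon_t,
\end{align*}
where $z_t$ is the standard normal quantile of order $1-\alpha_t/2$. Here
$z_t\ge z_0$, and $z_0\to\infty$ as $T\to\infty$. By Kolmogorov's maximal
inequality, $\max_{t<T}|S_t|/\sqrt{T}$ is bounded in probability. With
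probability tending to one, CUQB therefore queries the point $1$ in all $T$
iterations, and then $R_T=\sqrt{T}\,[-Z]^+$. The bound would thus fail with
probability tending to $1/2>\delta$.

\subsection{The quantile band can fail while the theorem applies}
\label{app:band}

Fix $\eta$ and $\X$, so that $\alpha_0$ does not depend on $n$, and let
$h(x)\sim\mathcal{N}(0,1)$ at some $x\in\X$. For $i\in\mathbb{N}_1^n$, put
$a_i=(i-n/2)\alpha_0/2$ and $g_i(\cdot,y)=n-|y-a_i|$. Since
\begin{align*}
  \Pr\{|h(x)-a_i|<\alpha_0/2\}\le\alpha_0/\sqrt{2\pi}<\alpha_0/2,
\end{align*}
the equivalence \eqref{eq:quantile} gives $u_{i,0}(x)\le n-\alpha_0/2$ for
every $i\ge1$. If $h(x)\in[a_1,a_n]$, then $x$ is feasible and some $a_i$ lies
within $\alpha_0/4$ of $h(x)$, so that $f_i(x)>u_{i,0}(x)$. This event has
probability tending to one as $n\to\infty$.

\end{document}
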